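# Collider Width and the Complexity of Positive Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive inference is the problem of deciding whether an event has non-zero probability in a Bayesian network. We ask how hard it is when the directed graph and the number of values of each variable are prescribed, while the tables and the evidence are arbitrary. The answer is governed by the *collider width*: the largest treewidth of a subgraph of maximum degree three in which every branching variable has at least two incoming arcs or at least three values. It can be constant while treewidth is unbounded. For collider width $k$, local consistency of a level polynomial in $k$ decides the problem. Conversely, every structure of collider width $k$ can encode all 3SAT instances of length $k^{\Omega(1)}$. For classes of bounded indegree, a fixed level of consistency suffices if and only if collider width is bounded. If 3SAT requires circuits of size $2^{m^{\Omega(1)}}$ at all large lengths $m$, then an arbitrary class allows positive inference in quasi-polynomial time if and only if its collider width is polylogarithmic.

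## 1 INTRODUCTION

Inference in a Bayesian network is efficient when its moralised graph has small treewidth [1], and NP-hard in general [2]. Kwisthout, Bodlaender and van der Gaag [3] showed that, under the Exponential Time Hypothesis (ETH), no algorithm for arbitrary networks can do much better than treewidth suggests. Their proof concerns positive inference and uses variables with arbitrarily many values. They left open whether special arc configurations, or planarity, can be exploited.

Related results suggest that they cannot. For constraint satisfaction with unrestricted domains, every recursively enumerable class of graphs of unbounded treewidth is hard, under standard assumptions [4, 5]. A comparable result holds for computing probabilities in binary undirected models [6]. Positive inference behaves differently, however. If all variables are binary and every non-root is a leaf with two parents, then it is an instance of 2SAT, whatever the treewidth. We therefore ask *where* in a network the converging arcs and the many-valued variables must be placed to make the problem hard.

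We answer this question for every directed graph and every choice of numbers of values, up to a polynomial in a new parameter, the collider width. A network $\mathcal B$ of collider width $k$ is solved in time $\|\mathcal B\|^{\mathrm{poly}(k)}$ by a standard local-consistency test, without computing any decomposition. Every structure of large collider width admits tables and evidence that encode large 3SAT instances. These results concern positivity only, and the lower bounds use evidence.

Earlier combinations of 2SAT with graph structure require the remaining variables to have a torso of small treewidth [7], or to be removable by a shallow recursion [8]. Our running example has a complete torso on its many-valued variables. The closest graph-theoretic work describes graphs in which a marked set has small bidimensionality, that is, does not spread over a large grid minor [9]. Collider width can be constant even when variables with three parents spread over an entire grid. The power of local consistency was characterised in [10] for unrestricted domains, where it is a matter of treewidth. For bounded indegree, we obtain a characterisation with prescribed domain sizes.

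Section 2 fixes notation and states the results that we use. Section 3 defines collider width and explains our approach. The proofs are in Section 4, and Section 5 concludes.

## 2 PRELIMINARIES

### 2.1 Bayesian networks

A *structure* $S$ is a directed acyclic graph with a number of values, at least two, for each variable. Its underlying undirected graph is denoted by $G$. A Bayesian network $\mathcal B$ on $S$ adds an explicit conditional probability table for each variable. We write $\|S\|$ for the total number of table entries and $\|\mathcal B\|$ for the length of the encoding of $\mathcal B$. The *family* of a variable consists of the variable and its parents.

POSITIVE INFERENCE
**Instance:** A Bayesian network $\mathcal B$, a value $x$ of a variable, and evidence $\mathbf e$.
**Question:** Is $\Pr(x,\mathbf e)>0$?

This agrees with asking whether $\Pr(x\mid\mathbf e)>0$ whenever the latter is defined. Requiring $\Pr(\mathbf e)>0$ changes the complexity by at most a linear number of queries, since observations can be added one at a time.

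### 2.2 Constraint satisfaction and complexity theory

A *constraint instance* on a graph has a finite domain for each vertex and a binary constraint for each edge. A *partial solution* assigns values to some vertices and satisfies the constraints among them. A *$K$-strategy* is a non-empty set $\mathcal F$ of partial solutions on at most $K$ vertices each, such that

- $\mathcal F$ is closed under restriction;
- every member on fewer than $K$ vertices extends, within $\mathcal F$, to any further vertex.

The *consistency test of level $K$* decides whether a $K$-strategy exists, by repeatedly discarding partial solutions that violate these conditions. It takes time $n^{O(K)}$ on instances of size $n$. Solvable instances always pass.

We translate positive inference into a constraint instance on $G$. The domain of $v$ consists of the assignments to its family that have a positive table entry and agree with $x$ and $\mathbf e$. The constraint for an arc $u\to v$ requires agreement on the variable $u$. A solution exists exactly when $\Pr(x,\mathbf e)>0$.

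Our one complexity assumption, used only in Theorem 4, is the following weak non-uniform version of the ETH.

**Hypothesis H.** *There is an $\varepsilon>0$ such that, for all large $m$, 3SAT on inputs of length $m$ requires circuits of size $2^{m^\varepsilon}$.*

### 2.3 Graph theory

For a vertex set $P$, let $N(P)$ be its set of neighbours outside $P$. The function $|N(\cdot)|$ is submodular. A *model* of a graph represents its vertices by disjoint connected *branch sets*, which are adjacent whenever the vertices are. In a rooted forest, a *root path* runs from a root to a vertex of its tree.

A set $W$ is *$\theta$-linked* if, for every $X$ with $|X|\le\theta$, some component of $G-X$ contains more than half of $W$. We denote that component by $H(X)$; it shrinks as $X$ grows. A set $P$ with $|N(P)|\le\theta$ either contains $H(N(P))$ or is disjoint from it. We call $P$ *big* in the first case and *small* in the second.

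Small sets contain less than half of $W$, and the components of $G-X$ other than $H(X)$ are small. Provided that the neighbourhoods involved have at most $\theta$ vertices in total, unions and intersections of big sets are big, and a set covered by small sets is small. Both statements follow by applying $H$ to the union of those neighbourhoods.

**Fact 1** [11, 12] *Treewidth exceeding a fixed polynomial in $\ell$ forces a model of the $\ell\times\ell$ grid. Given such a model, with $\ell$ a suitable polynomial in $n$, a subdivision of any $n$-vertex planar graph of maximum degree three can be found in polynomial time.*

**Fact 2** [13, Section 5] *Let $|Z|$ be even and let $G$ have a model of $K_t$ with $t\ge 3|Z|/2$. Suppose that no set $X$ with $|X|<|Z|$ separates $Z$ from a branch set disjoint from $X$. Then every pairing of $Z$ is realised by disjoint paths.*

**Fact 3** [14, 15] *There are polynomials $a=a(t)$ and $\theta_0(t)\ge t$ such that, if $W$ is $\theta$-linked in $G$ with $\theta\ge\theta_0(t)$, then one of the following holds.*

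1. *There is a model of $K_t$ such that, whenever $|X|<t$, all branch sets disjoint from $X$ lie in $H(X)$.*
2. *For some $A$ with $|A|\le a$, the graph $G-A$ is a union of edge-disjoint subgraphs, called cells. These are drawn, with crossings allowed, in closed discs on a surface of Euler genus at most $a$. The vertices on the disc boundaries are called nodes, and discs meet only in nodes. Moreover:*
   - *all cells have at most three nodes, except for at most $a$ cells, called vortices;*
   - *a vortex with nodes $v_1,\dots,v_m$ in cyclic order has a path-decomposition $B_1,\dots,B_m$ with $v_i\in B_i$ and $|B_i\cap B_{i+1}|\le a$;*
   - *every set $P$ of non-node vertices of one cell with $|N(P)|\le 3a+3$ is small.*

This is the local structure theorem with the polynomial bounds of [15, Theorem 1.2]; see also [16, Proposition 1.1]. It is stated there for a wall. A linked set yields a wall of polynomially related size that selects the same components $H(X)$ [17]. The theorem provides a large subwall with no cycle inside a single cell, which gives the last item. The path-decompositions follow from the bounded depth of the vortices [18].

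Cells other than vortices are called *ordinary*. By splitting them into components, we may assume that they are connected.

## 3 THE BASIC APPROACH

A neighbour $u$ of $v$ is *wide at $v$* if $u$ is a parent of $v$, or if $v$ has at least three values. If $u$ is not wide at $v$, then the constraint between them sees only one *bit* of the family assignment at $v$, namely the value of the binary variable $v$. For other variables we set the bit to $0$. A *wedge* with *centre* $v$ is a set consisting of $v$ and two neighbours that are wide at $v$.

**Definition 1** *A subgraph $L$ of $G$ is* admissible *if it has maximum degree at most three and each vertex $v$ of degree three in $L$ has at least two neighbours in $L$ that are wide at $v$. The* collider width *$\mathrm{col}(S)$ is the maximum treewidth of an admissible subgraph.*

If all variables have at least three values, then by Fact 1 collider width is polynomially related to the treewidth of $G$. In general it can be much smaller.

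**Example 1** *Take an $n\times n$ grid of variables and replace each edge by a binary common child of its ends. Give the boundary variables three values and the interior variables two. The moralised graph has treewidth at least $n$. An admissible subgraph can branch only on the outer face, so it becomes outerplanar after deleting leaves and suppressing vertices of degree two. The collider width is therefore at most $2$.*

*If we reverse all arcs, or give all grid variables three values, then a subdivided wall becomes admissible and the collider width is $\Omega(n)$. If instead we add two binary roots $y,z$, and give each grid variable $v$ a new child with parents $v,y,z$, then the collider width stays at most $4$, as is seen by deleting $y$ and $z$.*

Our upper bound rests on the observation that a chain of binary implications, however long, is determined by the place where its values change from $0$ to $1$. The consistency test can therefore handle a bag of a tree-decomposition that consists of a few chains. Separating along tree paths is a familiar technique for embedded graphs [19, 20, 21].

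Most of the work lies in showing that such bags exist. Which variables behave as binary ones depends on the part of the network considered and on the variables that have been instantiated. We therefore pass to a minimal part on which a strategy is wrong, instantiate a small set $A$, and eliminate everything attached through two vertices. Each remaining non-binary vertex can then serve as a branching point of an admissible subgraph, which limits how such vertices can be placed.

## 4 THE COMPLEXITY RESULTS

Fix $k\ge1$, and let $h=O(k^2)$ be the number of vertices of a simple cubic graph of treewidth greater than $k$. Put
$$t=5h,\qquad a=a(t),\qquad s=3a+40h^3,\qquad \theta=\max\{\theta_0(t),10s\}.$$

### 4.1 Decomposing along root paths

In this subsection, all admissible subgraphs of $G$ have treewidth at most $k$, and $W$ is a $\theta$-linked set with $|W|\le2\theta+1$. A wedge is *$A$-free* if it meets $H(A\cup X)$ for every $X$ with $|X|\le2$. Such a wedge is disjoint from $A$.

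We first treat the clique outcome of Fact 3. The argument is of the kind used to pack spiders in [22].

**Lemma 1** *In case 1 of Fact 3, there is a set $A$ with $|A|\le40h^3$ such that no wedge is $A$-free.*

**Proof.** Let $Z$ be a largest disjoint union of at most $h$ wedges that meets $H(X)$ whenever $|X|<|Z|$. Suppose that it consists of $h$ wedges. By Fact 2 we can join them by disjoint paths in the pattern of our cubic graph. Adding the two edges of each wedge gives an admissible subdivision of that graph, a contradiction. Hence $|Z|\le3h-3$.

Let $\mathcal Q$ consist of the big sets $Q$ that are disjoint from $Z$ and have $|N(Q)|\le|Z|+2$. By the choice of $Z$, each has $|N(Q)|\ge|Z|$. Every wedge $Y$ is disjoint from some member of $\mathcal Q$. Indeed, if $Y$ meets $Z$ we can take $H(Z\cup Y)$, and otherwise the maximality of $Z$ supplies a suitable $H(X)$. It thus suffices to find $A$ with $|N(Q)\setminus A|\le2$ for every inclusion-minimal $Q\in\mathcal Q$.

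For each set $R$ that contains a member of $\mathcal Q$, fix such a member $M(R)$ with fewest neighbours and, subject to this, inclusion-minimal. If a minimal $Q$ lies in $R$, then it lies in $M=M(R)$. For we have $|N(Q\cup M)|\ge|N(M)|$, so submodularity gives $|N(Q\cap M)|\le|N(Q)|$, and hence $Q\cap M=Q$.

Given a minimal $Q$, start with $M=M(V(G))$. If $N(M)\subseteq N(Q)$, then $|N(Q)\setminus N(M)|\le2$ and we stop. Otherwise choose $v\in N(M)\setminus N(Q)$. Then $Q\subseteq M\setminus N(v)\subsetneq M$, and we replace $M$ by $M(M\setminus N(v))$. This strictly increases $|N(M)|$, so it happens at most twice.

Over all $Q$, at most $1+3h+9h^2$ sets $M$ arise, each with at most $3h$ neighbours. Let $A$ be the union of their neighbourhoods. □

For the other outcome we need coordinates on part of an embedded graph; compare [23]. Distances between grid positions are measured in the maximum norm.

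**Lemma 2** *Let $J$ have Euler genus at most $g$, let $Z\subseteq V(J)$, and let $J$ have a model of the $\ell\times\ell$ grid with $\ell\ge(3g+|Z|+1)(m+4)+4$. Then there is a model $(V_p)$ of the $m\times m$ grid such that each $V_p$ avoids $Z$ and contains an original branch set. Moreover, for $p$ off the boundary, all neighbours of $V_p$ lie in sets $V_q$ with $q$ at distance one from $p$.*

**Proof.** Enlarge the branch sets until they partition their component, and contract them. Call a position *leaky* if it has a neighbour at distance at least two. Along the diagonal, take $3g+|Z|+1$ subgrids of side $m$, at distance at least four from each other and at least two from the border. At least $3g+1$ of them avoid $Z$. It suffices to find one of these without a leaky position.

Otherwise, choose in each a leaky position, a corresponding long edge, and the $3\times3$ block around the position. Each chosen edge ends in at most one other block. A digraph of outdegree at most one is 3-colourable, so we can select $g+1$ blocks whose chosen edges end outside all selected blocks. Contract everything outside the selected blocks to one vertex. Each block together with this vertex has a $K_5$ minor. Euler genus is additive over graphs that share a single vertex [24], so the genus exceeds $g$, a contradiction. □

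**Lemma 3** *There are a number $\rho$, bounded by a polynomial in $k$, and a set $A$ with $|A|\le s$, with the following property. Let $F$ be a rooted forest in $G-A$ whose roots are centres of $A$-free wedges. Then $G[V(F)]$ has a tree-decomposition with two kinds of bags:*

- *core bags, each covered by $\rho$ root paths of $F$;*
- *leaf bags, each attached to a core bag and sharing at most $s$ vertices with it, whose other vertices lie in a small set $P$ with $|N(P)|\le s$.*

**Proof.** In case 1 of Fact 3 we take $A$ from Lemma 1, and $F$ is empty. In case 2 we take the set $A$ provided there.

*An auxiliary graph.* Let $J_0$ consist of the nodes and one *marker* for each cell. Join each marker to the nodes of its cell, and join consecutive nodes of each cell. This graph is embedded in the surface.

Define a rooted forest $F_0$ on the nodes in $V(F)$ together with all vortex nodes. The parent of a non-vortex node is the next node on its path towards the root of $F$, if there is one. All other vertices of $F_0$ are roots. A node and its parent lie in a common ordinary cell, so $F_0\subseteq J_0$. Each root path of $F_0$ contains at most one vortex node, and its vertices in $V(F)$ lie on one root path of $F$.

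Surround each tree of $F_0$ by a thin disc. Wherever an edge of $J_0$ leaves the disc, place a vertex, called a *port* of the node from which the edge starts. Join the ports by a path in their order around the disc, beginning at the root. Replace the tree itself by one vertex adjacent to all its ports. The resulting graph $J$ is still embedded. Every node of $F_0$ has a port, and the ports of the subtree below any node are consecutive. Let $\Pi$ be the subgraph of $J$ induced by the ports.

*The treewidth of $\Pi$ is polynomial in $k$.* Let $Z$ contain the markers of the vortices and, for each $w\in W\setminus A$, the marker of one cell $c_w$ containing $w$. If the treewidth of $\Pi$ exceeds a suitable polynomial, then Fact 1 and Lemma 2 give a model $(V_p)$ in $J$ whose side is a large constant multiple of $k$. It avoids $Z$, and each $V_p$ contains a port. We shall derive a contradiction.

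A cell has *position* $p$ if its marker lies in $V_p$. We associate cells with each vertex of $J$. A marker gets its own cell, a node outside $F_0$ gets the cells containing it, and a vertex arising from a tree gets all cells containing a node of that tree. Adjacent vertices of $J$ have an associated cell in common. The markers of the cells associated with $u$ are within distance $3$ of $u$ in $J$. The markers of two cells that share a vertex are within distance $4$ of each other.

For a set $R$ of positions at distance at least $20$ from the boundary, let $\Gamma(R)\subseteq G-A$ be the union of the cells associated with vertices of $\bigcup_{p\in R}V_p$. The preceding observations give:

- $\Gamma(R)$ consists of ordinary cells and includes every cell with a position in $R$;
- $\Gamma(R)$ is connected if $R$ is connected in the grid;
- $\Gamma(R)$ and $\Gamma(R')$ are disjoint if $R$ and $R'$ are more than $10$ apart.

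Choose a square array of *sites*, spaced $140$ apart and at least $100$ from the boundary. Give each site three directions: west, east, and alternately north or south. Joining facing directions gives a wall, which we may take to have treewidth greater than $k$. A site $p$ has a *ball* of radius $48$, three *rings* $R_i$ of positions at distances $15i,\dots,15i+3$ for $i=1,2,3$, and three straight *spokes* at distances $15,\dots,60$ in its three directions. Let $\Omega_p$ be the image under $\Gamma$ of the ball and the spokes. The graphs $\Omega_p$ are disjoint.

For facing spokes of sites $p$ and $q$, consider the segment of positions from the tip of one to the tip of the other. In its image, take a shortest path between the images of the two spokes. These connecting paths are disjoint and meet the graphs $\Omega_p$ only in their ends, which we call *terminals*. In the image of an unused spoke, choose an arbitrary terminal.

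The set $V_p$ contains a port of a tree of $F_0$. The root of that tree is not a vortex node, and therefore shares a cell with a root $r$ of $F$. Let $Y$ be an $A$-free wedge with centre $r$. Its two edges lie in cells with positions within distance $7$ of $p$.

We claim that $\Omega_p$ has three disjoint paths from $Y$ to its terminals. By Menger's theorem, it suffices to find one such path avoiding any given $X$ with $|X|\le2$. The set $X$ misses the image of some ring $R_i$ and of some spoke. As $Y$ is $A$-free, $G-A-X$ contains a path from $Y$ to some $w\in W$. List the cells along this path, beginning with a cell of the wedge and ending with $c_w$. Positions in the list change by at most $4$ per step, and $c_w$ has no position. The path therefore reaches $\Gamma(R_i)$ while still inside $\Omega_p$. From there we continue through the images of the ring and the spoke to a terminal. This proves the claim.

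These paths, the edges of the wedges, and the connecting paths form an admissible subgraph that contains a subdivision of the wall. This is the required contradiction.

*The decomposition.* Take an optimal tree-decomposition of $\Pi$, and replace each port by the root path in $F_0$ of its node. The bags containing a node are connected, because the ports of its subtree form a path in $\Pi$. Edges of $F_0$ lie on root paths, and the other edges of $J_0[V(F_0)]$ correspond to edges of $\Pi$. We thus have a tree-decomposition of $J_0[V(F_0)]$.

For each vortex, add $B_i\cap B_{i-1}$ and $B_i\cap B_{i+1}$ to every bag containing $v_i$, taking $B_0=B_{m+1}=\emptyset$. The bags containing any given vertex remain connected, because the $v_i$ form a path. At most $2a^2$ vertices are added per root path. These are the core bags, and we put $\rho=(\mathrm{tw}(\Pi)+1)(2a^2+1)$, using the above bound for $\mathrm{tw}(\Pi)$.

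Attach each $B_i$ as a leaf to a bag containing $v_i$. The nodes in $V(F)$ of an ordinary cell form a clique in $J_0$; attach the cell as a leaf to a bag containing them. Finally, intersect all bags with $V(F)$. For $P$ we take $B_i\setminus(B_{i-1}\cup B_{i+1}\cup\{v_i\})$, or the non-node vertices of the ordinary cell. These sets have at most $3a+3$ neighbours and are small by Fact 3. □

### 4.2 Sufficiency

**Theorem 1** *There is a polynomial $\kappa$ such that the consistency test of level $\kappa(k)$ decides* POSITIVE INFERENCE *on all structures of collider width at most $k$. The problem can be solved in time $\|\mathcal B\|^{O(\kappa(k))}$ without knowing $k$.*

**Proof.** Let $K=3\theta+1+6\rho$. Suppose that an instance has a $K$-strategy $\mathcal F$ but no solution.

*Step 1: a minimal part.* Call a connected set $C$ *bad* if $|N(C)|\le2\theta$ and some $\alpha\in\mathcal F$ on $N(C)$ does not extend to a partial solution on $C\cup N(C)$. Some component of $G$ is bad. Choose a minimal bad set $C$, with its assignment $\alpha$. Let $W$ consist of $N(C)$ and one vertex of $C$, extend $\alpha$ to $W$ within $\mathcal F$, and replace $G$ by $G[C\cup W]$. No solution on $G$ extends $\alpha$, but the following holds.

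> $(*)$ Let $|X|\le\theta$, and let $\beta\in\mathcal F$ extend $\alpha$ to $W\cup X$. Then $\beta$ extends to a partial solution covering all components of $G-X$ that contain at most half of $W$.

Indeed, let $P$ be such a component. Each component of $G[P\setminus W]$ is a proper subset of $C$. Its neighbours lie in $X\cup(P\cap W)$, which has at most $2\theta$ vertices. It is not bad, so $\beta$ extends over it, and these extensions do not interact.

It follows from $(*)$ that $W$ is $\theta$-linked. Take $A$ from Lemma 3 and extend $\alpha$ to $W\cup A$ within $\mathcal F$. From now on we use $(*)$ only with $X\supseteq A$.

*Step 2: removing pieces.* Choose a maximal set $U\subseteq V(G)\setminus A$ such that every component of $G[U]$ is small and has at most two neighbours outside $A$. We call these components *pieces* and these neighbours their *ends*. Put $V'=V(G)\setminus(A\cup U)$. We claim that
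$$r\in H(A\cup X)\quad\text{whenever }|X|\le2\text{ and }r\in V'\setminus X.\tag{1}$$

Suppose not. Let $P_0$ be the component of $r$ after deleting $A$, $X$ and the pieces that meet $X$. Let $P$ be its union with those deleted pieces that are adjacent to it. Each added piece has an end in $P_0$, and so contributes at most one neighbour outside $A$. Hence $P$ has at most two neighbours outside $A$, all in $V'$. The set $P$ is connected and is covered by a small component of $G-A-X$ and at most two pieces, so it is small. Then $U\cup P$ contradicts maximality, which proves (1).

Let $G'$ be $G[V']$ with an edge added between the ends of every piece that has two ends. We define an instance on $G'$. A vertex keeps those values that are compatible with $\alpha$ and extend, compatibly with $\alpha$, over the pieces of which it is the only end. An edge allows those pairs that satisfy its original constraint, if any, and extend in the same way over all pieces with those two ends. Pieces without ends are solvable by $(*)$, so the new instance has no solution.

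By $(*)$ again, the assignments $\beta$ on at most $K'=6\rho+9s$ vertices of $V'$ with $\alpha\cup\beta\in\mathcal F$ form a $K'$-strategy $\mathcal F'$ for the new instance.

*Step 3: red and blue vertices.* An edge $vy$ of $G'$ is *wide at $v$* if some path from $v$ to $y$, with its interior in $U$, starts with a neighbour that is wide at $v$. Otherwise its constraint depends only on the bit at $v$. Colour $v$ red if at least two edges of $G'$ are wide at $v$, and blue otherwise.

Every red vertex $v$ is the centre of an $A$-free wedge. To see this, take the paths for two wide edges $vy_1$ and $vy_2$. They meet only in $v$. Let $u_1,u_2$ be the vertices following $v$, and let $|X|\le2$. If $v\notin X$, then $v\in H(A\cup X)$ by (1). Otherwise $X$ misses the path from $u_i$ to $y_i$ for some $i$, and (1) applied to $y_i$ gives $u_i\in H(A\cup X)$.

Replace the values of each blue vertex by their bits, and replace the constraints and $\mathcal F'$ by their images. A solution of the resulting instance would lift back, since each blue vertex has at most one edge on which more than its bit matters. So there is still no solution.

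The constraints among blue vertices form a 2SAT instance. Resolution derives only clauses with at most two literals from it, and by induction no member of a 3-strategy falsifies a derived clause. This instance is therefore satisfiable. Rename the bits so that the all-zero assignment satisfies it.

For an edge $uy$ with $y$ blue, write $u\Rightarrow y$ if $u$ is red, or if $u$ is blue and the pair $(u,y)=(1,0)$ is not allowed. Let $F'$ be a forest of such arrows, rooted at the red vertices and spanning all vertices reachable from them. A solution on $V(F')$ extends by zeros to all of $V'$. It remains to construct one.

*Step 4: a decomposition.* Assign each piece with two ends in $V(F')$ to one of its ends, choosing the parent if they are adjacent in $F'$. Hang a spanning tree of the piece from that end. Replace each edge of $F'$ that is absent from $G$ by an edge from the child to a piece between the two vertices. This gives a forest $F$ in $G-A$ to which Lemma 3 applies.

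Contracting the pieces into their assigned ends turns $G[V(F)]$ into $G'[V(F')]$, and root paths into root paths. We obtain a tree-decomposition of $G'[V(F')]$ whose core bags are covered by $\rho$ root paths of $F'$. Since the contracted sets are connected, each leaf still shares at most $s$ vertices with its core bag, and its other vertices still lie in its small set $P$.

*Step 5: the core bags.* Say that $\delta\in\mathcal F'$ *fixes* a vertex if all extensions of $\delta$ to that vertex within $\mathcal F'$ give it the same value. Let $r,y_1,\dots,y_m$ be a root path. No member of $\mathcal F'$ has $y_i=1$ and $y_j=0$ with $i<j$. Otherwise we could keep $y_j$ and move the value $1$ along the path, using three vertices at a time, until a constraint was violated.

Given $\beta\in\mathcal F'$ with room for three more vertices, extend it to $r$ and then along the path until a $1$ appears or the path ends. Of the newly assigned zeros, keep only the latest. The values at the root, the last $0$ and the first $1$, as far as these exist, form an assignment $\delta$ that fixes the whole path and satisfies $\beta\cup\delta\in\mathcal F'$.

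Root the tree of core bags and proceed downwards. For each core bag we thus find an assignment on at most $3\rho$ vertices that fixes the bag, and whose union with the assignment of the parent bag lies in $\mathcal F'$. Adjacent bags fix a common vertex to the same value, as is seen by extending this union to the vertex. We obtain one assignment on the union of the core bags. Its restriction to any $s$ or fewer vertices of one core bag belongs to $\mathcal F'$. In particular, it satisfies all constraints within core bags.

*Step 6: the leaves.* Consider a leaf with small set $P$. Let $X_0$ consist of the vertices shared with its core bag, the vertices of $N(P)\cap V'$, and the ends of the pieces that meet $N(P)$. Then $|X_0|\le3s$. Extend the assignment on the shared vertices to $X_0$ within $\mathcal F'$, and lift it to a member of $\mathcal F$ that extends $\alpha$.

The component of $G-A-X_0$ containing any remaining vertex of the leaf avoids $N(P)$. It therefore lies in $P$ and contains less than half of $W$. By $(*)$, the assignment extends over all these components. They include every piece adjacent to their vertices in $V'$, so the result satisfies the constraints of $G'$ within the leaf.

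Doing this for every leaf gives a solution on $V(F')$, a contradiction. Level $K$ therefore decides the problem.

If $k$ is unknown, try the levels $1,2,\dots$ in turn. Answer *no* if the test fails. Otherwise, try to add evidence one variable at a time while still passing the test, and answer *yes* if a complete assignment of positive probability is reached. Both answers are sound, and one is given by level $K$ at the latest. □

### 4.3 Necessity

We now encode a 3SAT instance in a given structure. We may assume that its incidence graph is planar [25] and that each variable occurs at least twice. Replace each variable by a cycle of implications between copies, one for each occurrence. The incidence graph remains planar, and every variable now has three edges. One of them, the *lone* edge, has the opposite sign to the other two.

Replace each variable vertex by a centre surrounded by two hexagons. In each hexagon, the vertices are joined alternately inwards and outwards, and the outermost edges are those of the formula. The two perfect matchings of a hexagon connect its inward to its outward edges with rotations that differ by one step. With two hexagons, any edge of the centre can therefore be routed to the lone edge.

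If the collider width is large enough, Fact 1 gives a subdivision of this graph within an admissible subgraph. Choose the matchings such that, whenever a centre has exactly one outgoing arc, that arc leads to the lone edge. Discarding the rest leaves an admissible subdivision $L$ of the incidence graph. In what follows, only the arcs of $L$ count.

Each vertex of $L$ has *options*, which are sets of incident arcs. The two options of a centre are its lone arc and the pair of its other arcs. The options of any other vertex are its single arcs. The formula is satisfiable exactly when the vertices can choose pairwise disjoint options:

- Given a satisfying assignment, each centre takes the arcs of its false literals, and each clause takes the arc of its first true literal. A subdividing vertex takes its arc towards the centre if its literal is true, and its other arc if not.
- Given disjoint options, declare the literals taken by each centre to be false. The arc taken by a clause forces all subdividing vertices on that path to take their arcs towards the centre. The centre cannot have taken that path, so its literal is true.

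**Theorem 2** *There is a polynomial $\lambda$ with the following property. Let $\mathrm{col}(S)\ge\lambda(m)$. Given advice of polynomial length that depends only on $S$, one can transform any 3SAT instance of length at most $m$, in time polynomial in $\|S\|$, into an equivalent instance of* POSITIVE INFERENCE *on $S$.*

**Proof.** The advice is an admissible subgraph with a largest possible grid model in it. From this we construct $L$ as above.

Let $v$ have an outgoing arc in $L$. We use its values to name the intersections of its options with its set of outgoing arcs, and say that a value *claims* the arcs that it names. Unused values claim nothing. At most two names are needed, unless $v$ has degree three and at least two outgoing arcs. In that case three names suffice, and $v$ has at least three values by admissibility.

Given the values of the parents, call a value of $v$ *possible* if it comes from an option none of whose incoming arcs is claimed. Some option consists of outgoing arcs only; for a centre with one outgoing arc, this was the purpose of the hexagons. A possible value thus always exists, and we let the table be uniform over the possible values.

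A vertex of $L$ without outgoing arcs takes the value $1$ if one of its options has no claimed arc, and $0$ otherwise. These vertices are observed to be $1$, with one of the observations serving as $x$. Variables outside $L$ are constant. An assignment of positive probability that agrees with the observations now exists exactly when disjoint options can be chosen. □

The same construction gives an unconditional lower bound for the consistency test.

**Theorem 3** *There is a polynomial $\mu$ such that every structure of maximum indegree $d$ and collider width at least $\mu(K(d+1))$ carries a no-instance that passes the test of level $K$. Hence, on a class of bounded indegree, some fixed level decides* POSITIVE INFERENCE *if and only if the collider width is bounded.*

**Proof.** We use the parity instances of [10]. Put $K^*=K(d+1)$. Let $M$ be a connected planar cubic graph, of size polynomial in $K^*$, that has a $K^*$-linked set; a large wall completed to a cubic graph will do. Put a bit on each edge, and require odd parity at one vertex and even parity at all others. The values of a vertex are the assignments to its edges that have the right parity.

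This instance has no solution, but it has a $K^*$-strategy. On a set $X$, take the restrictions of the edge assignments that violate exactly one vertex, that vertex lying in $H(X)$. To extend to $v$, move the violation into $H(X\cup\{v\})$ by flipping the bits along a path in $H(X)$.

Express each parity condition by the four NAND gates
$$g_1=\overline{xy},\qquad g_2=\overline{xg_1},\qquad g_3=\overline{yg_1},\qquad z=\overline{g_2g_3},$$
negating $z$ at the odd vertex. The gates can be drawn as non-overlapping triangles with $x,y,z$ on the outside. A gate $g=\overline{uv}$ has the clauses $g\vee u$, $g\vee v$ and $\bar g\vee\bar u\vee\bar v$, which can be drawn inside its triangle. The resulting formula is planar and unsatisfiable. Encode it as in Theorem 2.

Consider the rule above for choosing options from a satisfying assignment. The option of a vertex of $L$, and hence its value, is determined by the value of a single vertex of $M$. A partial solution on $M$ gives disjoint options to any adjacent vertices of $L$ that it determines. The assignments to any $K$ families thus depend on at most $K^*$ vertices of $M$, and have positive table entries. The strategy on $M$ therefore induces a $K$-strategy for the network. The final statement follows with Theorem 1. □

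Our last theorem places no restriction on the class of structures.

**Theorem 4** *Assume Hypothesis H, and let $\mathcal S$ be any class of structures. Then* POSITIVE INFERENCE *on $\mathcal S$ can be decided in time $2^{(\log\|\mathcal B\|)^{O(1)}}$ if and only if $\mathrm{col}(S)$ is bounded on $\mathcal S$ by a polynomial in $\log\|S\|$.*

**Proof.** Sufficiency follows from Theorem 1. If there is no such bound, then for infinitely many $m$ the class contains a structure with $\mathrm{col}(S)\ge\lambda(m)$ and $\|S\|\le2^{m^{o(1)}}$. Hard-wire this structure and its advice into a circuit. Theorem 2 and a quasi-polynomial algorithm then give circuits of size $2^{m^{o(1)}}$ for 3SAT at these lengths, contradicting Hypothesis H. □

## 5 CONCLUSIONS

For positive inference, arc directions, planarity and small numbers of values can all be exploited beyond treewidth. Collider width accounts for their combined effect. For bounded indegree, it determines the required level of consistency up to a polynomial. Under Hypothesis H, it identifies exactly the classes that are solvable in quasi-polynomial time, so that local consistency achieves this running time whenever any algorithm does. One cannot replace this by an equivalence between polynomial time and bounded collider width for all classes, since binary networks whose moralised graphs have logarithmic treewidth are already solvable in polynomial time.

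Our polynomials have large degree, because they inherit the bounds of the structure theorem. We do not know whether a level linear in the collider width suffices, nor whether the problem is fixed-parameter tractable in collider width when indegrees and numbers of values are bounded. The corresponding classification of positive inference without evidence is also not settled here.

## REFERENCES

[1] S.L. Lauritzen, D.J. Spiegelhalter (1988). Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, vol. 50.

[2] G.F. Cooper (1990). The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, vol. 42.

[3] J.H.P. Kwisthout, H.L. Bodlaender, L.C. van der Gaag (2010). The necessity of bounded treewidth for efficient inference in Bayesian networks. *Proceedings of ECAI*.

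[4] M. Grohe (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, vol. 54.

[5] D. Marx (2010). Can you beat treewidth? *Theory of Computing*, vol. 6.

[6] V. Chandrasekaran, N. Srebro, P. Harsha (2008). Complexity of inference in graphical models. *Proceedings of UAI*.

[7] R. Ganian, M.S. Ramanujan, S. Szeider (2017). Backdoor treewidth for SAT. *Proceedings of SAT*.

[8] J. Dreier, S. Ordyniak, S. Szeider (2022). SAT backdoors: depth beats size. arXiv:2202.08326.

[9] M. Gorsky, E. Protopapas, S. Wiederrecht (2026). Quickly excluding an annotated planar graph. arXiv:2602.06516.

[10] A. Atserias, A. Bulatov, V. Dalmau (2007). On the power of $k$-consistency. *Proceedings of ICALP*.

[11] C. Chekuri, J. Chuzhoy (2016). Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, vol. 63.

[12] N. Robertson, P.D. Seymour, R. Thomas (1994). Quickly excluding a planar graph. *Journal of Combinatorial Theory B*, vol. 62.

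[13] N. Robertson, P.D. Seymour (1995). Graph minors XIII. The disjoint paths problem. *Journal of Combinatorial Theory B*, vol. 63.

[14] N. Robertson, P.D. Seymour (2003). Graph minors XVI. Excluding a non-planar graph. *Journal of Combinatorial Theory B*, vol. 89.

[15] M. Gorsky, M.T. Seweryn, S. Wiederrecht (2025). Polynomial bounds for the Graph Minor Structure Theorem. arXiv:2504.02532.

[16] C. Paul, E. Protopapas, D.M. Thilikos, S. Wiederrecht (2025). The Local Structure Theorem for graph minors with finite index. arXiv:2507.02769.

[17] K. Kawarabayashi, R. Thomas, P. Wollan (2020). Quickly excluding a non-planar graph. arXiv:2010.12397.

[18] N. Robertson, P.D. Seymour (1990). Graph minors IX. Disjoint crossed paths. *Journal of Combinatorial Theory B*, vol. 49.

[19] D. Eppstein (2000). Diameter and treewidth in minor-closed graph families. *Algorithmica*, vol. 27.

[20] M. Thorup (2004). Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, vol. 51.

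[21] D. Marx, M. Pilipczuk (2015). Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *Proceedings of ESA*.

[22] C.-H. Liu, R. Thomas (2019). Excluding subdivisions of bounded degree graphs. *Journal of Combinatorial Theory B*, vol. 134.

[23] F.V. Fomin, P.A. Golovach, D.M. Thilikos (2011). Contraction obstructions for treewidth. *Journal of Combinatorial Theory B*, vol. 101.

[24] B. Mohar, C. Thomassen (2001). *Graphs on Surfaces*. Johns Hopkins University Press, Baltimore.

[25] D. Lichtenstein (1982). Planar formulae and their uses. *SIAM Journal on Computing*, vol. 11.
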